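\documentclass[11pt, onecolumn, a4paper]{article}

\usepackage{amssymb, amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Exact Delay--Backlog Trade-off of a Multiclass Server with Leaky-Bucket Fluid Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a server transmits different traffic classes at different rates, its backlog in bits depends on the order of service. We determine how far Jiang's backlog bound for multiclass FIFO can be improved, by any analysis and by any scheduler. For leaky-bucket fluid traffic of load at most one and a delay target common to all classes, we give the smallest achievable worst-case backlog in closed form. The lower bound holds even for schedulers that know the future, and a causal scheduler attains it. For packets, the lower bound persists and is met up to packet-size terms. It follows that no scheduler keeping FIFO's delay bound can improve Jiang's backlog bound by more than a factor of two, and this factor is best possible. We also find the exact worst-case backlog of FIFO. Finally, when a preemptive scheduler is compared with the best schedule for each individual input, not knowing the future costs a factor $(1+o(1))\ln\kappa$ in backlog in the worst case, where $\kappa$ is the ratio of the largest to the smallest service rate.
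\end{abstract}

\section{Introduction}\label{sec-1}

In a multiclass server, the time needed to transmit a bit depends on the class of the bit. A base station with near and distant receivers is such a server. So is a switch input that feeds outputs of unequal speeds.

Jiang \cite{Jiang13} bounded the performance of this server under FIFO and leaky-bucket traffic. Measuring traffic in service time turns the system into a single-rate queue, and this yields a tight delay bound. The same change of units does not settle the backlog, because memory is measured in bits. One millisecond of queued work may occupy a hundred times more memory than another. A scheduler therefore has a choice to make: deadlines favor the oldest work, while memory favors the fastest class.

This paper finds the limits of that choice for a single server and one delay target $D$ shared by all classes. The main result is a formula for the least buffer $B^*(D)$ that any scheduler needs for leaky-bucket fluid traffic. The scheduler attaining it lets bursty classes borrow service time from smooth ones, in proportions given by a transport problem. Two further results surround it. A causal fluid scheduler that must meet Jiang's delay bound without being told the traffic parameters cannot beat FIFO, whose worst-case backlog we compute exactly. And although foresight is worthless in the worst case over leaky-bucket traffic, it can be worth a logarithmic factor on individual inputs.

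Sec.~\ref{sec-2} sets up the model, and Sec.~\ref{sec-3} recalls the known bounds. Sec.~\ref{sec-4} states and proves the new results and compares them with the known ones. Sec.~\ref{sec-5} concludes and discusses further related work.

\section{The System Model}\label{sec-2}

\subsection{Traffic and Service}

Time is continuous, the system starts empty, and no traffic is dropped. There are $N$ classes, with service rates $0<C_1\le\dots\le C_N$. Let $A_n(t)$ be the number of class $n$ bits arriving in $[0,t]$. It is nondecreasing and right-continuous, with $A_n(0-)=0$. A {\em contract} is a list of pairs $\sigma_n,r_n\ge0$, and an input {\em conforms} to it if
$$
A_n(t)-A_n(s-)\le\sigma_n+r_n(t-s)\qquad(0\le s\le t,\ 1\le n\le N).
$$
We call traffic measured in service time {\em work}, and write
$$
X_n=\frac{A_n}{C_n},\qquad b_n=\frac{\sigma_n}{C_n},\qquad \rho_n=\frac{r_n}{C_n}.
$$
The totals are $\sigma=\sum_n\sigma_n$, $r=\sum_n r_n$, $\rho=\sum_n\rho_n$ and $D_0=\sum_n b_n$. All contracts in this paper have $\rho\le1$ and $D_0>0$. Unused capacity is represented by an {\em idle class} $0$, with
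$$
C_0=0,\qquad b_0=0,\qquad \rho_0=1-\rho .
$$
Sums include this class only where indicated.

In the {\em fluid model}, a schedule specifies the class $n$ work $S_n(t)$ served by time $t$. Each $S_n$ is nondecreasing, with $S_n(0)=0$ and $S_n\le X_n$, and
$$
\sum_n\big(S_n(t)-S_n(s)\big)\le t-s\qquad(s\le t).
$$
In particular, $S_n$ is continuous. A scheduler maps inputs to schedules. It is {\em causal} if its service up to time $t$ depends only on the arrivals up to $t$. By continuity, that service then depends only on the arrivals strictly before $t$.

The {\em packet model} is that of \cite{Jiang13}. Class $n$ sends packets of arbitrary positive lengths up to $L_n$, where $0<L_n\le\sigma_n$. Transmission is non-preemptive, and a packet stays in the buffer in full until its last bit leaves. FIFO breaks ties arbitrarily.

\subsection{Delay and Backlog}

A fluid schedule has {\em delay at most $D$} if $S_n(t+D)\ge X_n(t)$ for all $n$ and $t$. Its {\em backlog} is
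$$
B(t)=\sum_n C_n\big(X_n(t)-S_n(t)\big).
$$
In the packet model, delay and backlog refer to whole packets. A packet schedule is also a fluid schedule, whose fluid delay and backlog are no larger. The {\em worst-case backlog} of a scheduler is the supremum of $B(t)$ over all $t$ and all conforming inputs.

The last theorem uses a benchmark that involves no contract. Consider fluid service of inputs with finitely many arrival instants. Such an input is {\em $(D,M)$-feasible} if some schedule has delay at most $D$ and backlog at most $M$ at all times. A causal scheduler that is told the rates, $D$ and $M$ is {\em $\gamma$-competitive} if it serves every $(D,M)$-feasible input with delay at most $D$ and backlog at most $\gamma M$. Let $\Gamma(\kappa)$ be the infimum of those $\gamma$ that can be achieved for every $N$, $D$, $M$ and all rates with $C_N/C_1\le\kappa$.

\section{Existing Results and the Limitations}\label{sec-3}

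Theorems 1 and 2 of \cite{Jiang13} state that FIFO has delay at most $D_0$ and backlog at most
\begin{equation}\label{eq-jiang}
B_J=\min\Big\{\sigma+rD_0,\ \ C_ND_0+\rho\, C_N\max_n\frac{L_n}{C_n}\Big\}.
\end{equation}
The delay bound also holds for fluid, since the unfinished work never exceeds $D_0$. No scheduler can guarantee a smaller delay, because all bursts may arrive together. Jiang and Misra \cite{JM16} extended the delay analysis to stochastic traffic.

Another bound can be read off from single-rate theory. For fluid FIFO, the residual service curves of \cite{NetCal} bound the unfinished work of class $n$ by $b_n+\rho_n(D_0-b_n)$. See \cite{WHS25} for per-flow bounds under more general arrival curves. Converting to bits and adding gives the bound
$$
B_\Sigma=\sigma+rD_0-\sum_n r_nb_n .
$$

\subsection{The Limitations}

Neither $B_J$ nor $B_\Sigma$ is exact in general. More importantly, both concern one scheduler, and they leave open whether FIFO's memory requirement is necessary. With equal rates this question does not arise, since all work-conserving schedulers have the same fluid backlog. With unequal rates, $rD_0$ can be arbitrarily larger than the total burst $\sigma$. One would like to know how much of this excess is forced by the delay guarantee, and how much delay must be conceded to remove it.

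\section{Main Results}\label{sec-4}

All statements are collected first. Their proofs and a numerical comparison follow.

\subsection{Summary of Main Results}

\begin{theorem}\label{th-fifo}
(i) {\bf Exact Backlog of FIFO:} The worst-case backlog of FIFO in the fluid model is
$$
B_F=\sum_n\sigma_n\max\Big\{1,\frac{r}{C_n}\Big\}.
$$
In the packet model it is $B_F+\max_k L_k\min\{1,r/C_k\}$.

Moreover, consider any causal fluid scheduler that is not told the contract, yet has delay at most $D_0$ under every contract. Under every contract, its worst-case backlog is at least $B_F$.
\end{theorem}

\begin{theorem}\label{th-main}
(ii) {\bf Exact Delay--Backlog Trade-off:} Fix a contract and $D\ge D_0$, and let
$$
B^*(D)=\sigma+\max_{0\le k\le N}G_k,\qquad G_k=\sum_{n=0}^{k}(C_k-C_n)(b_n-\rho_nD).
$$
In the fluid model, the following hold.
\begin{itemize}
\item[(a)] There is a conforming input on which every schedule with delay at most $D$ reaches a backlog of at least $B^*(D)$.
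\item[(b)] There is a causal scheduler, depending on the contract and $D$, that serves every conforming input with delay at most $D$ and backlog at most $B^*(D)$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{co-packet}
In the packet model, let $D\ge D_0$ and $\ell=\sum_nL_n/C_n$. Every scheduler, causal or not, that guarantees delay at most $D$ has worst-case backlog at least $B^*(D)$. Some causal scheduler guarantees delay at most $D+\ell$ and backlog at most $B^*(D)+3C_N\ell$.
\end{corollary}

\begin{corollary}\label{co-two}
For every contract,
$$
\max\{\sigma,rD_0\}\le B^*(D_0)\le B_F\le\sigma+rD_0\le2B^*(D_0).
$$
Hence, in either model, no scheduler with delay at most $D_0$ has worst-case backlog below $B_J/2$. The ratio $B_F/B^*(D_0)$ can be arbitrarily close to $2$, already with two classes.
\end{corollary}

\begin{theorem}\label{th-online}
(iii) {\bf Limit on Per-Input Guarantees:} For every $\kappa\ge6$,
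$$
\ln\kappa-2\ln\ln\kappa-1\ \le\ \Gamma(\kappa)\ \le\ \ln\kappa+1 .
$$
\end{theorem}

\subsection{Proofs}

\subsubsection{Proof of Theorem \ref{th-fifo}}

{\em Upper bounds.} Take a time $t$ with $B(t)>0$. Let $t_0$ start the current busy period, and let $a$ be the arrival time of the data at the head of the queue. Put $u=a-t_0$ and $v=t-a$. Let $l_n$ be the length of the packet in service if it belongs to class $n$, and $0$ otherwise. For fluid, all $l_n$ are $0$.

Among the class $n$ bits arriving in $[t_0,t]$, let $x_n$ count those that have been served or belong to the packet in service. Let $y_n$ count the others. Under FIFO the former arrived in $[t_0,a]$ and the latter in $[a,t]$, so
$$
x_n\le\sigma_n+r_nu,\qquad x_n+y_n\le\sigma_n+r_n(u+v),\qquad l_n+y_n\le\sigma_n+r_nv .
$$
The server has been busy since $t_0$, so $u+v\le\sum_nx_n/C_n$. Set $\xi_n=x_n-r_nu\le\sigma_n$. Since $\rho\le1$, we obtain
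$$
v\le\sum_n\frac{\xi_n}{C_n},\qquad y_n\le\sigma_n+r_nv-\max\{\xi_n,l_n\}.
$$
With $q_n=r/C_n$, it follows that
$$
B(t)=\sum_n(l_n+y_n)\le\sum_n\Big(\sigma_n+l_n+q_n\xi_n-\max\{\xi_n,l_n\}\Big).
$$
If $q_n\ge1$, the $n$th term is largest at $\xi_n=\sigma_n$, where it equals $q_n\sigma_n+l_n$. If $q_n<1$, it is largest at $\xi_n=l_n$, where it equals $\sigma_n+q_nl_n$. At most one $l_n$ is nonzero, so both upper bounds follow.

{\em Fluid lower bound.} Consider any scheduler of the kind described in the theorem. FIFO is one of them. Let $\mathcal S=\{n\ge1:C_n\le r\}$ and $\tau=\sum_{n\in\mathcal S}b_n$. If $\tau=0$, then $B_F=\sigma$, which is reached when all bursts arrive at time $0$.

Otherwise, take the input $X_n(t)=\rho_nt+b_n\mathbf 1_{\{n\in\mathcal S\}}$. It conforms to the contract in which the bursts outside $\mathcal S$ are set to zero, and the delay bound of that contract is $\tau$. The scheduler must therefore spend all of $[0,\tau]$ on the initial bursts. Now add the bursts $\sigma_n$, $n\notin\mathcal S$, at time $\tau$. The new input conforms to the original contract, and by causality the service up to $\tau$ is unchanged. Thus
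$$
B(\tau)=r\tau+\sum_{n\notin\mathcal S}\sigma_n=B_F .
$$

{\em Packet lower bound.} Fix a class $k$. Let $x_n=\sigma_n$ for $n\in\mathcal S$, let $x_k=L_k$ if $k\notin\mathcal S$, and let $x_n=0$ otherwise. At time $0$, each class $n$ sends $x_n$ bits, and a class $k$ packet of length $L_k$ is queued last. This packet leaves at $\tau'=\sum_nx_n/C_n$.

Take $0<t<\tau'$ and $\eta=t/J$ for a large integer $J$. Class $n$ sends $r_n\eta$ bits at each of the times $\eta,2\eta,\dots,t$, and a further $(\sigma_n-x_n-r_n\eta)^+$ bits at time $t$. The input conforms once $r_n\eta\le L_n$ for all $n$, and
$$
B(t)\ge L_k+\sum_n(\sigma_n-x_n)+r(t-\eta).
$$
As $J\to\infty$ and $t\uparrow\tau'$, the right side tends to $B_F+L_k\min\{1,r/C_k\}$.
\qed

\subsubsection{Proof of Theorem \ref{th-main}(a)}

Let $k$ maximize $G_k$. Classes up to $k$ send their bursts at time $0$, and the other classes send theirs at time $D$:
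\begin{equation}\label{eq-input}
X_n(t)=\rho_nt+b_n\quad(1\le n\le k),\qquad X_n(t)=\rho_nt+b_n\mathbf 1_{\{t\ge D\}}\quad(n>k).
\end{equation}
Take any schedule with delay at most $D$, and let $S_0(D)\ge0$ be its idle time in $[0,D]$. Put $z_n=\rho_nD-S_n(D)$ for $0\le n\le N$, so that $\sum_{n=0}^Nz_n=0$.

For $n\le k$, we have $S_n(D)\ge b_n$, that is, $z_n\le\rho_nD-b_n$. For $n>k$, continuity gives $S_n(D)\le X_n(D-)$, that is, $z_n\ge0$. Therefore
$$
B(D)=\sigma+\sum_{n=0}^NC_nz_n=\sigma+\sum_{n=0}^N(C_n-C_k)z_n\ge\sigma+G_k .
$$
\qed

\subsubsection{Proof of Theorem \ref{th-main}(b)}

A class with $b_n>\rho_nD$ cannot clear its burst in time using only its long-run share $\rho_n$. Call such a class a {\em borrower}, and put $\varepsilon_n=b_n-\rho_nD$. Call every other class $m$, including the idle class, a {\em lender}, and put $e_m=\rho_mD-b_m\ge0$. Denote the two sets by $\mathcal B$ and $\mathcal L$. Then
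$$
\sum_{m\in\mathcal L}e_m-\sum_{n\in\mathcal B}\varepsilon_n=D-D_0\ge0 .
$$
A {\em plan} is a matrix $\pi_{nm}\ge0$, $n\in\mathcal B$, $m\in\mathcal L$, with
$$
\sum_m\pi_{nm}=\varepsilon_n,\qquad\sum_n\pi_{nm}\le e_m .
$$
If borrower $n$ takes service time $\pi_{nm}$ from each lender $m$, the backlog changes by
$$
h_n(\pi)=\sum_m\pi_{nm}(C_m-C_n).
$$

The next lemma is a finite, one-sided form of the duality for barycentric transport costs due to Gozlan, Roberto, Samson and Tetali \cite{GRST17}. That duality extends Strassen's theorem on martingale couplings \cite{Strassen65}. We give a direct proof.

\begin{lemma}\label{lm-plan}
Some plan satisfies $\sum_{n\in\mathcal B}h_n(\pi)^+\le\max_kG_k$.
\end{lemma}

\begin{proof}
The plans form a nonempty polytope, so the minimax theorem gives
$$
\min_\pi\sum_nh_n(\pi)^+=\min_\pi\max_{\theta\in[0,1]^{\mathcal B}}\sum_n\theta_nh_n(\pi)=\max_{\theta\in[0,1]^{\mathcal B}}\min_\pi\sum_n\theta_nh_n(\pi).
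$$
Fix $\theta$. Build a plan by taking the borrowers in nonincreasing order of $\theta_n$, each drawing its amount $\varepsilon_n$ from the slowest lenders that still have supply.

For $x\in[0,1)$, the set $U_x=\{n:\theta_n>x\}$ is an initial segment of this order. Suppose it is nonempty, and let $k$ be the last lender it draws on. Put $y_m=\sum_{n\in U_x}\pi_{nm}$. Then $y_m=e_m$ if $C_m<C_k$, and $y_m=0$ if $C_m>C_k$. Also $\sum_my_m=\sum_{n\in U_x}\varepsilon_n$. Hence
\begin{align*}
\sum_{n\in U_x}h_n(\pi)&=\sum_{m\in\mathcal L}y_m(C_m-C_k)+\sum_{n\in U_x}\varepsilon_n(C_k-C_n)\\
&\le-\sum_{m\in\mathcal L}e_m(C_k-C_m)^++\sum_{n\in\mathcal B}\varepsilon_n(C_k-C_n)^+=G_k .
\end{align*}
If $U_x$ is empty, the sum is $0=G_0$. Integrating over $x$ gives $\sum_n\theta_nh_n(\pi)\le\max_kG_k$.
\end{proof}

Fix such a plan. It can be computed in advance by a linear program with $O(N^2)$ variables. We now define the scheduler and check its guarantees.

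{\em Step 1: padding.} For $n\ge1$, let
$$
Y_n(t)=X_n(t)+\sup_{0\le s\le t}\big(\rho_ns-X_n(s-)\big),\qquad Y_n(0-)=0 .
$$
The added term is nonnegative, nondecreasing and causal. We treat it as dummy work. It joins the class queue in order of arrival, and the server idles when its turn comes. Delay and backlog bounds for $Y_n$ therefore also hold for the real traffic. Since
$$
Y_n(t)-\rho_nt=\sup_{0\le s\le t}\big(X_n(t)-X_n(s-)-\rho_n(t-s)\big),
$$
the contract gives
\begin{equation}\label{eq-pad}
\rho_nt\le Y_n(t-)\le Y_n(t)\le\rho_nt+b_n .
\end{equation}
In the rest of this proof, $S_n$ denotes the service given to $Y_n$.

{\em Step 2: borrowers.} For $n\in\mathcal B$, set
$$
S_n(t)=\min\{\rho_nt+\varepsilon_n,\ R_n(t)\},\qquad R_n(t)=\inf_{0\le s\le t}\Big(Y_n(s-)+\frac{b_n}{D}(t-s)\Big).
$$
Here $R_n$ is the output of a queue with constant rate $b_n/D>\rho_n$. Thus $S_n$ is nondecreasing and $(b_n/D)$-Lipschitz, with $S_n(0)=0$ and $S_n\le Y_n$. By (\ref{eq-pad}), $R_n(t)\ge\rho_nt$. We may therefore write
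$$
S_n(t)=\rho_nt+\varepsilon_n\phi_n(t),
$$
where $\phi_n(0)=0$ and
\begin{equation}\label{eq-phi}
0\le\phi_n(t)\le1,\qquad\phi_n(t')-\phi_n(t)\le\frac{t'-t}{D}\quad(t\le t').
\end{equation}

To check the delay, note first that $\rho_n(t+D)+\varepsilon_n=\rho_nt+b_n\ge Y_n(t)$. In the infimum defining $R_n(t+D)$, each term with $s>t$ is at least $Y_n(t)$. Each term with $s\le t$ is at least $\rho_ns+\rho_n(t-s)+b_n\ge Y_n(t)$. So $S_n(t+D)\ge Y_n(t)$.

{\em Step 3: lenders.} For $m\in\mathcal L$, set
$$
S_m(t)=\rho_mt-\sum_{n\in\mathcal B}\pi_{nm}\phi_n(t).
$$
By (\ref{eq-phi}), $S_m$ grows at rate at least $\rho_m-e_m/D=b_m/D\ge0$. For $m\ge1$, we have $S_m(t)\le\rho_mt\le Y_m(t)$ and
$$
S_m(t+D)\ge\rho_m(t+D)-e_m=\rho_mt+b_m\ge Y_m(t).
$$
The functions $S_0,\dots,S_N$ are nondecreasing and sum to $t$, so the capacity constraint holds. We have obtained a causal schedule with delay at most $D$.

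{\em Step 4: backlog.} By (\ref{eq-pad}), the unfinished work is at most $b_n-\varepsilon_n\phi_n(t)$ for a borrower, and at most $b_m+\sum_n\pi_{nm}\phi_n(t)$ for a lender. Weighting by the service rates and using Lemma~\ref{lm-plan},
$$
B(t)\le\sigma+\sum_{n\in\mathcal B}\phi_n(t)h_n(\pi)\le\sigma+\sum_{n\in\mathcal B}h_n(\pi)^+\le B^*(D).
$$
\qed

\subsubsection{Proof of Corollary \ref{co-packet}}

Take $0<\eta\le\min_nL_n/C_n$. In (\ref{eq-input}), replace $b_n$ by $b_n-\eta$, and then round the cumulative work down to a multiple of $\eta$. The result is a conforming input made of packets of work $\eta$. It lies below (\ref{eq-input}) by at most $2\eta$ in each class. The proof of Theorem~\ref{th-main}(a) now gives $B(D)\ge B^*(D)-O(\eta)$. Let $\eta\to0$.

For the upper bound we emulate the fluid schedule, in the spirit of \cite{PG93}. Simulate the scheduler of Theorem~\ref{th-main}(b), and release each packet when the simulation completes it. Transmit the released packets in FIFO order.

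The simulation has at most one partly served packet per class. So the unreleased packets occupy at most $B^*(D)+\sum_nL_n$ bits, and the work released in any interval $[s,t]$ is at most $t-s+\ell$. The transmission queue therefore holds at most $\ell$ units of unfinished work. It adds at most $\ell$ to the delay and occupies at most $C_N\ell+\max_nL_n$ bits. Finally, $\max_nL_n\le\sum_nL_n\le C_N\ell$.
\qed

\subsubsection{Proof of Corollary \ref{co-two}}

At $D=D_0$, we have $G_0=0$ and $G_N=rD_0-\sigma$. This gives the first and last inequalities. The second holds because FIFO has delay at most $D_0$. The third follows from $\max\{1,q\}\le1+q$. The claim about $B_J$ follows from $B_J\le\sigma+rD_0$, Theorem~\ref{th-main}(a) and Corollary~\ref{co-packet}.

For tightness, take $0<\delta<1$ and
$$
(C_1,b_1,\rho_1)=(1,\,1-\delta,\,0),\qquad(C_2,b_2,\rho_2)=(\delta^{-2},\,\delta,\,\delta).
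$$
Then $D_0=1$, $r=1/\delta$ and $G_1=G_2=-(1-\delta)$. Hence $B^*(D_0)=1/\delta+1-\delta$, while $B_F=2/\delta-1$. Let $\delta\to0$.
\qed

\subsubsection{Proof of Theorem \ref{th-online}: Upper Bound}

The scheduler marks all work {\em held} on arrival. Simultaneous arrivals are processed one class at a time, which fixes their order of age. Let $H_k$ be the held work in classes $k,\dots,N$. After each arrival, the scheduler goes through the levels $k=N,N-1,\dots,2$. If $H_k>M/C_k$, it marks the oldest $H_k-M/C_k$ units of that work {\em urgent} instead. The server works on urgent work, highest class first. If there is none, it serves the oldest held work.

Fix a $(D,M)$-feasible input and a reference schedule that witnesses feasibility. Let $W_k$ and $W_k^*$ be the unfinished work in classes $k,\dots,N$ under our scheduler and under the reference. Our scheduler is work-conserving, so $W_1\le W_1^*$.

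{\em Backlog.} Fix $k\ge2$ and $t$. Let $u\le t$ be the last time at which the urgent work in classes $\ge k$ has left limit zero. Then $W_k(u-)\le M/C_k$, and the server works on these classes at full speed during $(u,t)$. Hence
$$
W_k(t)\le\frac{M}{C_k}+\sum_{n\ge k}\big(X_n(t)-X_n(u-)\big)-(t-u)\le\frac M{C_k}+W_k^*(t).
$$
Since $B(t)=\sum_{k=1}^N(C_k-C_{k-1})W_k(t)$, and likewise for the reference,
$$
B(t)\le M+M\sum_{k=2}^N\Big(1-\frac{C_{k-1}}{C_k}\Big)\le M(1+\ln\kappa).
$$

{\em Delay.} Fix $s$. Call work {\em early} if it arrives by time $s$, and {\em late} otherwise. Suppose that early work remains at time $s+D$. Then the server is busy throughout $(s,s+D)$ and serves no late held work there. Let $U$ be the amount of late work marked urgent by time $s+D$. It follows that
\begin{equation}\label{eq-miss}
D<W_1(s)+U .
\end{equation}

We claim that the reference serves at least $U$ units of late work by time $s+D$. We may assume $U>0$. Let $k$ be the lowest level at which late work is marked urgent by that time. All late work of the classes below $k$ is then still held at $s+D$.

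Just after level $k$ marks some late work, $H_k=M/C_k$. All of this held work is late, because the oldest work is marked first. Up to time $s+D$, it is touched neither by the server nor by the levels below $k$. Nor can a later arrival lower $H_k$ through the levels $\ge k$. Indeed, all thresholds hold before an arrival. By downward induction on $j$, the levels $\ge j$ together mark no more work than the arrival adds to the classes $\ge j$. Thus $H_k=M/C_k$ at time $s+D$.

The late work that is not held at $s+D$ amounts to $U$. The held late work consists of all late work below class $k$, plus $M/C_k$. The reference cannot have more unfinished late work than this, since $M$ bits of the classes $\ge k$ amount to at most $M/C_k$ units of work. The claim follows.

The reference also serves $W_1^*(s)\ge W_1(s)$ units of early work in $(s,s+D]$. So $W_1(s)+U\le D$, contradicting (\ref{eq-miss}).
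\qed

\subsubsection{Proof of Theorem \ref{th-online}: Lower Bound}

We construct inputs that share a common beginning. Each is feasible if one particular class is kept waiting, but a causal scheduler cannot tell which class that is.

Put $\eta=1/\ln\kappa$, so that $\eta<1$ and $\eta^2\kappa>1$. Let $Q$ be a large integer, $P=\lfloor\eta^2\kappa Q\rfloor$ and $m=P-Q+1$. For $1\le j\le m$, put $w_j=P+1-j$ and $s_j=w_1+\dots+w_j$, and let $s_0=0$. We use the following classes:
\begin{itemize}
\item a {\em filler} class of rate $\eta/P$;
\item {\em middle} classes $j=1,\dots,m$ of rates $c_j=1/w_j$;
\item a {\em top} class of rate $c_*=1/(\eta Q)$.
\end{itemize}
The ratio of the extreme rates is $P/(\eta^2Q)\le\kappa$. Set
$$
D=s_m+P+1,\qquad M=1+\eta\,\frac{P+1}{P}+\frac1{\eta Q},\qquad T_j=D+s_{j-1}.
$$

In every input, $P+1$ units of filler work arrive at time $0$, and one unit of middle class $i$ arrives at each integer time in $(s_{i-1},s_i]$, for each $i$. In input $I_j$, one unit of top work also arrives at each integer time in $[D-w_j,T_j)$. Since $D-w_j\ge s_m+1$, the inputs $I_1,\dots,I_m$ agree up to time $s_m$.

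{\em Each $I_j$ is $(D,M)$-feasible.} Serve every top unit, and every middle unit outside class $j$, in the unit slot following its arrival. Serve class $j$ during $[T_j,T_j+w_j]$, so that each of its units finishes exactly at its deadline. In $[0,D-w_j]$ this leaves
$$
(D-w_j)-(s_m-w_j)=P+1
$$
free slots, which serve the filler. The buffer never holds more than the filler, all of class $j$, and one other unit. This is at most $M$ bits.

{\em A causal scheduler must prepare for every $j$.} Suppose it is $\gamma$-competitive. Let $V_j$ be its unfinished work in the middle classes $j,\dots,m$ at time $s_m$. This is the same for all the inputs.

On $I_j$, the work arriving by time $T_j$ totals $T_j+w_j$, so at least $w_j$ is unfinished at $T_j$. The filler and the middle classes below $j$ arrived by $T_j-D$ and must be finished. The other middle classes account for at most $V_j$. The top class therefore has at least $w_j-V_j$ unfinished, which forces
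$$
V_j\ge w_j-\gamma M/c_* .
$$
With $c_0=0$, the backlog at time $s_m$ now gives
$$
\gamma M\ge\sum_{j=1}^m(c_j-c_{j-1})V_j\ge\sum_{j=1}^m(c_j-c_{j-1})w_j-\gamma M\frac{c_m}{c_*}=1+\sum_{w=Q+1}^{P}\frac1w-\gamma M\eta .
$$
Letting $Q\to\infty$, we obtain
$$
\Gamma(\kappa)\ge\frac{x}{(1+\eta)^2},\qquad x=1+\ln\kappa-2\ln\ln\kappa .
$$
For $\kappa\ge6$ we have $0<x\le\ln\kappa$. The right side is therefore at least $x(1-2\eta)\ge x-2$.
\qed

\subsection{Comparison}\label{sec-4b}

Take the rates used as an example in \cite{Jiang13}, $C_1=1$ Mbps and $C_2=100$ Mbps. Let $\sigma_1=9$ kb, $\sigma_2=100$ kb and $r_1=0.1$ Mbps, so that $D_0=10$ ms. The fluid values, in kb, are as follows.

\begin{center}
\begin{tabular}{c|ccc|ccc}
$r_2$ & $B_J$ & $B_\Sigma$ & $B_F$ & $B^*(10\text{ ms})$ & $B^*(15\text{ ms})$ & $B^*(20\text{ ms})$\\ \hline
10 Mbps & 210 & 199.1 & 190.9 & 109 & 109 & 109\\
50 Mbps & 610 & 559.1 & 550.9 & 501 & 251.5 & 109
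\end{tabular}
\end{center}

In the first row, a better scheduler removes the whole excess over $\sigma=109$ kb at no cost in the delay bound. In the second, most of the excess is forced by the delay bound, and it disappears only when $D$ is relaxed. In general, $B^*(D)$ is convex, nonincreasing and piecewise linear in $D$.

The plan in Lemma~\ref{lm-plan} may need to mix lenders. Take four classes with rates $1,3,5,7$, all $b_n=1$, loads $\frac12,0,0,\frac12$, and $D=D_0=4$. Giving each borrower a single lender makes $\sum_nh_n^+$ at least $2$. Suppose instead that the class of rate $3$ borrows from the classes of rates $1$ and $7$ in proportions $2:1$, and the class of rate $5$ in proportions $1:2$. Each borrower's rate is then the mean rate of its lenders, so every $h_n$ is zero and a buffer of $\sigma$ suffices.

Theorems~\ref{th-main} and~\ref{th-online} also differ in an instructive way. For the set of all inputs conforming to a leaky-bucket contract, causal schedulers need exactly the same buffer as schedulers that know the future. For the set $\{I_1,\dots,I_m\}$, they need about $\ln\kappa$ times more. The equality in Theorem~\ref{th-main} thus does not extend to arbitrary sets of inputs.

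\section{Concluding Remarks}\label{sec-5}

We have determined the exact worst-case backlog of multiclass FIFO, and the least backlog that any fluid scheduler can guarantee for leaky-bucket traffic under a common delay target. We have not treated class-dependent delay targets or networks, and the packet terms in Corollary~\ref{co-packet} are not claimed to be optimal. The guaranteed rate and service curve results of \cite{Jiang13} concern one class at a time and are not revisited here.

The closest earlier study of optimal scheduling that we know is by Georgiadis, Gu\'erin and Parekh \cite{GGP97}. They examined delay and buffer requirements, and the trade-off between them, on a link with a single rate under several ways of allocating memory. The trade-off found here arises with fully shared memory and has a different cause: for equal rates, Theorem~\ref{th-main} reduces to $B^*(D)=\sigma$. Serving the fastest class first is the classical $c\mu$ rule. The nested thresholds in the proof of Theorem~\ref{th-online} resemble those of the Harmonic policy of Kesselman and Mansour \cite{KM04}, which addresses a different problem, namely throughput in a lossy shared-memory switch.

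\begin{thebibliography}{10}

\bibitem{GGP97}
L.~Georgiadis, R.~Gu\'erin, and A.~Parekh.
Optimal multiplexing on a single link: Delay and buffer requirements.
{\em IEEE Trans. Information Theory}, 43(5):1518--1535, 1997.

\bibitem{GRST17}
N.~Gozlan, C.~Roberto, P.-M. Samson, and P.~Tetali.
Kantorovich duality for general transport costs and applications.
{\em J. Functional Analysis}, 273(11):3327--3405, 2017. arXiv:1412.7480.

\bibitem{Jiang13}
Y.~Jiang.
Performance bounds for multiclass FIFO in communication networks: A deterministic case.
arXiv:1306.4773, 2013.

\bibitem{JM16}
Y.~Jiang and V.~Misra.
Delay bounds for multiclass FIFO.
arXiv:1605.05753, 2016.

\bibitem{KM04}
A.~Kesselman and Y.~Mansour.
Harmonic buffer management policy for shared memory switches.
{\em Theoretical Computer Science}, 324(2--3):161--182, 2004.

\bibitem{NetCal}
J.-Y. Le~Boudec and P.~Thiran.
{\em Network Calculus: A Theory of Deterministic Queuing Systems for the Internet}.
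Springer, 2001.

\bibitem{PG93}
A.~K. Parekh and R.~G. Gallager.
A generalized processor sharing approach to flow control in integrated services networks: The single-node case.
{\em IEEE/ACM Trans. Networking}, 1(3):344--357, 1993.

\bibitem{Strassen65}
V.~Strassen.
The existence of probability measures with given marginals.
{\em Annals of Mathematical Statistics}, 36(2):423--439, 1965.

\bibitem{WHS25}
L.~Wildberger, A.~Hamscher, and J.~B. Schmitt.
Minimal per-flow backlog bounds at an aggregate FIFO server under piecewise-linear arrival curves.
arXiv:2506.16914, 2025.

\end{thebibliography}

\end{document}
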